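# A likelihood-ratio proof of variational contraction for spike-and-slab regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational approximation in sparse regression can search exponentially many supports for one that fits the noise. Li, Golub and Lu (2026) proved that nearly optimal mixtures of product distributions nevertheless have prediction error and model size governed by the true sparsity. We give a simpler proof of their contraction theorem. The only property of the sampling law it uses is that a likelihood ratio has mean one. Jensen's inequality, one Gaussian comparator and the parallelogram identity then give both moment bounds. No projections, chi-square tail bounds, union bounds over supports or entropy estimates are needed. For prior inclusion probability $p^{-a}$, the argument also weakens the condition $a>11$ to $a>1$, which is the exact range in which the theorem holds.

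## 1 Introduction

In high-dimensional regression, a small residual may reflect either the signal or a fortunate choice of predictors. A contraction proof must exclude the second explanation. We consider this problem for variational approximations under a point-mass spike-and-slab prior (Mitchell and Beauchamp, 1988). Theorem 1 of Li, Golub and Lu (2026) bounds the prediction error and expected model size of any nearly optimal mixture of products. For these bounds, the design need only have bounded normalized columns.

General contraction theory for variational inference uses tests (Zhang and Gao, 2020) or tempers the likelihood (Alquier and Ridgway, 2020; Yang et al., 2020). For sparse regression, Ray and Szabó (2022) transfer exponential bounds from the exact posterior (Castillo et al., 2015). Two recent proofs work directly with the variational objective. Li et al. bound the projection of the noise on every model and offset the resulting penalty through an entropy estimate. Huang et al. (2026), using a hierarchical slab, control model size by a change of measure for every exponent $a>1$. Their error bound then uses a Lasso-type basic inequality, a sparse singular value condition and the product form of the approximation. It therefore does not cover mixtures or arbitrary correlation among predictors.

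Our argument borrows from sequential prediction. A Gaussian comparator with an arbitrary center bounds the regret of a Bayesian mixture (Kakade and Ng, 2004); Gerchinovitz (2013) gives sparse regret bounds. Combining a regret bound with a mean-one likelihood ratio controls the likelihood at all parameters simultaneously (Clerico et al., 2025, Theorem 2.2; Kirschner et al., 2025). The codelength validity of Chatterjee and Barron (2014) is closely related. Losses evaluated at a midpoint appear in van der Hoeven et al. (2023), and our midpoint identity is the one in Theorem 2.4 of Clerico et al. (2025). Our use of Jensen's inequality is the standard Donsker–Varadhan change of measure, as in Zhang (2006).

What we add is a way to make these ideas sufficient for the untempered variational posterior. We weight the marginal likelihood ratio by the exponential of a small multiple of the comparator's cost. This gives a single inequality, valid for every distribution. Applied to the comparator, it bounds the likelihood uniformly, up to that cost. Applied to the fitted mixture, it shows that the cost is small on average. The comparator calculation, which both direct proofs already need at the true parameter, thus replaces the separate analysis of the noise.

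## 2 Model and mixtures

### 2.1 Regression and prior

Fix $X\in\mathbb R^{n\times p}$ with columns $X_j$. The response $Y$ has law $\mathbb P_{\beta^0}=N_n(X\beta^0,\sigma^2I_n)$, with expectation $\mathbb E_{\beta^0}$. Let $\|b\|$ be the Euclidean norm, let $\|b\|_0$ count nonzero entries, and put $s_0=\|\beta^0\|_0$.

Under the prior $P$, the pairs $(\gamma_j,\beta_j)$ are independent, with

$$
\gamma_j\sim\operatorname{Bernoulli}(\omega),\qquad \beta_j\mid\gamma_j\sim(1-\gamma_j)\delta_0+\gamma_jN(0,\tau^2).
$$

The selected model is $S=\{j:\gamma_j=1\}$. Because the slab has no atom, $|S|=\|\beta\|_0$ almost surely under every $Q\ll P$. The loss and variational objective are

$$
\ell(b)=\frac{\|Y-Xb\|^2}{2\sigma^2},\qquad \mathcal L(Q)=\mathbb E_Q\ell(\beta)+D_{\mathrm{KL}}(Q\|P).
$$

Up to a term not depending on $Q$, the objective is the Kullback–Leibler divergence of $Q$ from the posterior.

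### 2.2 Mixture family

The mean-field family $\mathcal Q_1$ consists of laws with independent pairs $(\gamma_j,\beta_j)$. Coordinate $j$ is included with probability $\alpha_j\in[0,1]$. Its coefficient is $N(\mu_j,v_j)$ with $v_j>0$ when included, and zero otherwise. The family $\mathcal Q_K\supseteq\mathcal Q_1$ contains all mixtures of at most $K$ such laws. Each has finite objective, by convexity.

Both the size $K_n\ge1$ and the fitted law $Q_n\in\mathcal Q_{K_n}$ may be measurable functions of $Y$. The optimization error is

$$
e_n=\mathcal L(Q_n)-\inf_{Q\in\mathcal Q_{K_n}}\mathcal L(Q).
$$

## 3 Theoretical analysis

We state the contraction theorem, determine the admissible prior exponents and compare the two arguments. Appendix A contains complete proofs, which use none of the results cited above.

### 3.1 Asymptotic results

All model quantities may depend on $n$. The symbol $O_{\mathbb P}$ and convergence in probability refer to $\mathbb P_{\beta^0}$.

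**Assumption 1 (Sparse regression).** The dimensions satisfy $p\ge n\ge3$ and $s_0\ge1$. There are constants $C_X,B<\infty$ and $a>1$ such that $\max_j\|X_j\|^2\le C_Xn$, $\|\beta^0\|_\infty\le B$ and $\omega=p^{-a}$. The known variances $\sigma^2$ and $\tau^2$ stay in a fixed compact subset of $(0,\infty)$.

This is weaker than Assumption 1 of Li et al., which requires $a>11$. We also omit their condition $s_0\log p=o(n)$, whose only role is to make the rate tend to zero.

**Theorem 1 (Contraction).** *Let Assumption 1 hold, suppose $e_n=O_{\mathbb P}(s_0\log p)$, and put $\epsilon_n=\sigma\sqrt{s_0\log p/n}$. Then*

$$
\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2=O_{\mathbb P}(\sigma^2s_0\log p),\qquad \mathbb E_{Q_n}|S|=O_{\mathbb P}(s_0).
$$

*Whenever $M_n\to\infty$,*

$$
Q_n\{\|X(\beta-\beta^0)\|/\sqrt n>M_n\epsilon_n\}\to0\quad\text{in probability}.
$$

*Suppose further that there are integers $m_n$ with $s_0/m_n\to0$ and a constant $c_X>0$ such that $\lambda_{\min}(X_T^\top X_T/n)\ge c_X$ whenever $0<|T|\le m_n+s_0$. Then also*

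$$
Q_n\{\|\beta-\beta^0\|>M_n\epsilon_n\}\to0\quad\text{in probability}.
$$

**Corollary 1 (Baseline transfer).** *Let Assumption 1 hold, and let $Q_n^\circ$ and $Q_n$ be possibly data-dependent laws with finite objectives. Suppose that*

$$
\mathcal L(Q_n^\circ)-\ell(\beta^0)\le r_n,\qquad \mathcal L(Q_n)-\mathcal L(Q_n^\circ)\le\delta_n,
$$

*where $r_n,\delta_n\ge0$ and $r_n+\delta_n=O_{\mathbb P}(s_0\log p)$. Then Theorem 1 holds without its hypothesis on $e_n$.*

These statements contain Theorem 1 and Corollary 1 of Li et al. in full. Their selection and Bernstein–von Mises theorems are separate results, which assume that the exact posterior concentrates on the true support. We do not revisit them.

### 3.2 Prior exponent

**Proposition 1 (Sharpness).** *For each $0<a\le1$, the model-size conclusion of Theorem 1 fails in an example that satisfies Assumption 1 apart from $a>1$ and has $e_n\le s_0\log p$.*

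Thus the range of exponents cannot be enlarged without further hypotheses. The proposition concerns model size and makes no claim about prediction alone.

### 3.3 Proof comparison

Table 1 lists the ingredients of the two moment bounds. Both proofs then derive the tail statements from Markov's inequality in the same way.

*Table 1: Ingredients of the contraction proofs.*

| Task | Li et al., Appendix B.2 | Appendix A.1 below |
|---|---|---|
| Control the noise | Projections on all models, chi-square tail bound, union bound | Mean of one random variable |
| Control model size | Data processing, entropy bound, absorption of the noise penalty | Jensen's inequality |
| Extract prediction error | Cauchy–Schwarz and Young inequalities | Parallelogram identity |
| Bound the objective | Gaussian comparator at $\beta^0$ | The same calculation with a free center |

The restriction $a>11$ arises when the prior must offset a noise penalty of $10|S|\log p$ and an entropy term of $|S|\log p$. In our proof, model size is bounded before prediction error is considered, so no such balancing occurs.

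## 4 Discussion

The sampling law enters the proof only through $\mathbb E_{\beta^0}e^{\ell(\beta^0)-\ell(b)}\le1$. Expanding the squares shows that this holds whenever the noise $\varepsilon=Y-X\beta^0$ satisfies $\mathbb E e^{u^\top\varepsilon}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The same proof therefore covers such sub-Gaussian noise, even with dependent coordinates.

The mixture family enters only because it contains the comparator centered at $\beta^0$. Any larger family is equally admissible. In particular, taking all distributions gives the same conclusions for the exact posterior. As in the original theorem, the optimization error is a hypothesis, and we do not show that a particular fitting algorithm attains it.

## AI use statement

This note, including its proofs, was written by an AI system.

## References

- P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48(3):1475–1497, 2020.
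- I. Castillo, J. Schmidt-Hieber, and A. van der Vaart. Bayesian linear regression with sparse priors. *Annals of Statistics*, 43(5):1986–2018, 2015.
- S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood, 2014. arXiv:1401.6714.
- E. Clerico, H. Flynn, W. Kotłowski, and G. Neu. Confidence sequences for generalized linear models via regret analysis, 2025. arXiv:2504.16555.
- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research*, 14:729–769, 2013.
- Q. Huang, H. Zhang, and H. Zhang. A structured variational Bayes method for sparse linear regression: Theory and computation, 2026. arXiv:2612.04907.
- S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems*, volume 17, 2004.
- J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing, 2025. arXiv:2502.14689.
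- H. Li, Y. Golub, and X. Lu. Adaptive mixture variational inference for spike-and-slab regression, 2026. arXiv:2609.38656.
- T. J. Mitchell and J. J. Beauchamp. Bayesian variable selection in linear regression. *Journal of the American Statistical Association*, 83(404):1023–1032, 1988.
- K. Ray and B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association*, 117(539):1270–1281, 2022.
- D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors, 2023. arXiv:2308.07588.
- Y. Yang, D. Pati, and A. Bhattacharya. $\alpha$-variational inference with statistical guarantees. *Annals of Statistics*, 48(2):886–905, 2020.
- F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48(4):2180–2207, 2020.
- T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5):2180–2210, 2006.

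## Appendix A Theoretical results

### A.1 Proof of contraction

*Proof of Theorem 1.* Center the loss and objective by writing

$$
D(b)=\ell(b)-\ell(\beta^0),\qquad F(Q)=\mathcal L(Q)-\ell(\beta^0)=\mathbb E_QD+D_{\mathrm{KL}}(Q\|P),
$$

and set

$$
h(b)=1+\|b\|_0\log p+\frac{\|b\|^2}{\tau^2},\qquad \eta=\min\{a-1,\tfrac14\},\qquad C=a+1+\frac{C_X\tau^2}{2\sigma^2}.
$$

**Likelihood ratio.** Let $W=\int e^{\eta h-D}\,\mathrm dP$. For each $b$, the likelihood ratio $e^{-D(b)}$ has mean one. Tonelli's theorem, independence under $P$ and $\omega p^\eta\le1/p$ give

$$
\mathbb E_{\beta^0}W=\int e^{\eta h}\,\mathrm dP=e^\eta\left(1-\omega+\frac{\omega p^\eta}{\sqrt{1-2\eta}}\right)^p\le e^{\eta+\sqrt2}\le e^2. \tag{1}
$$

Relations (2)–(5) below hold for every realization of $Y$. For any $Q$ with finite objective, Jensen's inequality gives $\mathbb E_Q\{\eta h-D-\log(\mathrm dQ/\mathrm dP)\}\le\log W$, that is,

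$$
\eta\,\mathbb E_Qh\le F(Q)+\log W. \tag{2}
$$

**Comparator.** For $b\in\mathbb R^p$ with support $T$, let $Q^b\in\mathcal Q_1$ fix $S=T$ and draw $\beta_j\sim N(b_j,\tau^2/p)$ independently for $j\in T$. Expanding the squared loss and using the divergence between two normal laws, we obtain

$$
\begin{aligned}
F(Q^b)-D(b)={}&\frac{\tau^2}{2\sigma^2p}\sum_{j\in T}\|X_j\|^2\\
&+a|T|\log p-(p-|T|)\log(1-\omega)\\
&+\frac12\sum_{j\in T}\left(\frac1p-1+\frac{b_j^2}{\tau^2}+\log p\right).
\end{aligned}
$$

Here $n\le p$, $\log p\ge1$ and $-p\log(1-\omega)\le p\omega/(1-\omega)\le3/2$. The three lines are therefore at most $h(b)$ times $C_X\tau^2/(2\sigma^2)$, $a+1/2$ and $1/2$, respectively. Hence

$$
F(Q^b)\le D(b)+Ch(b)\qquad\text{for every }b\in\mathbb R^p. \tag{3}
$$

**Midpoint.** The left side of (2) is nonnegative. Taking $Q=Q^b$ there and using (3) shows that $-D(b)\le Ch(b)+\log W$ for every $b$. Apply this at $b=(\beta+\beta^0)/2$, where $h(b)\le h(\beta)+h(\beta^0)$. By the parallelogram identity,

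$$
\frac{\|X(\beta-\beta^0)\|^2}{4\sigma^2}=D(\beta)-2D\!\left(\frac{\beta+\beta^0}{2}\right)\le D(\beta)+2C\{h(\beta)+h(\beta^0)\}+2\log W. \tag{4}
$$

**Moments and tails.** Since $Q^{\beta^0}\in\mathcal Q_{K_n}$, the definition of $e_n$ and (3) give

$$
\mathbb E_{Q_n}D\le F(Q_n)\le Ch(\beta^0)+e_n.
$$

Put $R_n=Ch(\beta^0)+e_n+\max\{\log W,0\}$. Taking $Q=Q_n$ in (2), and then integrating (4) against $Q_n$, yields

$$
\mathbb E_{Q_n}h\le\frac{R_n}{\eta},\qquad \frac{\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2}{4\sigma^2}\le\left(3+\frac{2C}{\eta}\right)R_n. \tag{5}
$$

Assumption 1 gives $C=O(1)$ and $h(\beta^0)=O(s_0\log p)$, while (1) gives $W=O_{\mathbb P}(1)$. Thus $R_n=O_{\mathbb P}(s_0\log p)$. Since $h(\beta)\ge|S|\log p$ almost surely, (5) proves both moment bounds.

By Markov's inequality, the prediction tail probability is $O_{\mathbb P}(M_n^{-2})$. Under the eigenvalue condition, $|S|\le m_n$ implies $\|X(\beta-\beta^0)\|^2\ge c_Xn\|\beta-\beta^0\|^2$. Consequently,

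$$
Q_n\{\|\beta-\beta^0\|>M_n\epsilon_n\}\le\frac{\mathbb E_{Q_n}|S|}{m_n}+\frac{\mathbb E_{Q_n}\|X(\beta-\beta^0)\|^2}{c_XnM_n^2\epsilon_n^2}=O_{\mathbb P}\!\left(\frac{s_0}{m_n}+\frac1{M_n^2}\right),
$$

which tends to zero in probability. $\square$

### A.2 Proof of baseline transfer

*Proof of Corollary 1.* The hypotheses give $F(Q_n)\le r_n+\delta_n$. Hence (5) holds with $r_n+\delta_n$ in place of $e_n$ in the definition of $R_n$, and the remaining steps are unchanged. $\square$

### A.3 Proof of sharpness

*Proof of Proposition 1.* Take $p=n$, $X=0$, $\sigma=\tau=1$, $\beta^0=(1,0,\ldots,0)^\top$ and $K_n=1$. Then $s_0=1$ and the loss does not depend on $\beta$. Since $P\in\mathcal Q_1$, we have $e_n=D_{\mathrm{KL}}(Q_n\|P)$.

If $a<1$, choose $Q_n=P$. Then $e_n=0$ and $\mathbb E_{Q_n}|S|=p^{1-a}\to\infty$.

If $a=1$, put $k=\sqrt{\log p}$. Let $Q_n$ be the product law with the prior slabs and inclusion probability $k/p$. Then

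$$
e_n=k\log k+(p-k)\log\frac{p-k}{p-1}\le k^2=\log p,
$$

whereas $\mathbb E_{Q_n}|S|=k\to\infty$. $\square$
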